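\documentclass{amsart}
\usepackage{amssymb}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bbE}{{\mathbb E}}
\newcommand{\bbP}{{\mathbb P}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\ve}{\varepsilon}
\newcommand{\GL}{\mathrm{GL}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Robustness of the CLT]{When is the central limit theorem on $\GL(d,\bbR)$ robust under inhomogeneous perturbations?}
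\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mu$ be a compactly supported law on $\GL(d,\bbR)$. Call $\mu$ robust if $\ln\|g_n\cdots g_1x_0\|$ obeys the central limit theorem whenever its variance diverges and the matrices $g_j$ are independent, satisfy a fixed two-sided norm bound, and have laws close enough to $\mu$ in the $L^1$ coupling distance. We characterize the robust laws. There must be a unique minimal invariant subspace $W$, its top Lyapunov exponent must exceed that of $\bbR^d/W$, and the group of words of total exponent zero in the support must act primitively on $W$. These conditions are also sufficient.

Projective contraction is not needed: some robust laws are carried by finite groups, while some strongly irreducible laws are not robust. Near a robust law we also obtain a uniform rate in the central limit theorem, namely the power $-1/3$ of the standard deviation. We do not claim that this rate is optimal.
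\end{abstract}
\maketitle

\section{Introduction}
For sums of independent and uniformly bounded real random variables, the central limit theorem (CLT) holds as soon as the variance diverges. Changing the laws of the summands therefore does it no harm. The situation is different for the non-commutative analogue
$$
S_n=\ln\|g_n\cdots g_1x_0\|,
$$
where the $g_j$ are independent invertible matrices and $x_0$ is a unit vector. Even for iid matrices the limit law may be a folded Gaussian, see \cite[Example 2]{FKe} and \cite[Example 4.15]{BQ}.

For iid matrices the CLT was proved by Le Page \cite{LP} under strong irreducibility and proximality, and by Benoist and Quint \cite{BQ} under strong irreducibility and a second moment. More recently, Barrientos and Malicet \cite{BM} obtained rates when the top Lyapunov exponent is simple, without irreducibility. Grama, Quint and Xiao \cite{GQX} proved a local limit theorem for the operator norm without proximality.

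For matrices with varying laws, exponential growth was studied in \cite{Go,GK}. Gorodetski, Kleptsyn and Monakov \cite{GKM} proved a CLT in $\mathrm{SL}(2,\bbR)$. The closest work to ours is that of Hafouta \cite{H1}, continued in \cite{H2}. He obtains optimal Berry--Esseen bounds in every dimension under an average logarithmic contraction of the projective action, and shows that this contraction persists under perturbations which are small in a coupling sense. In particular, the CLT holds for all small bounded inhomogeneous perturbations of a compactly supported, strongly irreducible and proximal law, provided that the variance diverges.

This suggests a question which does not seem to have been asked: \emph{exactly which laws have this property?} In this paper we answer it for all compactly supported laws, in every dimension (Theorem \ref{Main}). The answer is neither contraction nor strong irreducibility. The relevant notion is primitivity, in the sense of linear groups. Moreover, the relevant group is not the one generated by the support but a normal subgroup of it, because an inhomogeneous perturbation can follow a frame which moves deterministically.

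Section \ref{Abs} proves a CLT under the assumption that any two vectors are stretched almost as much as the norm, with probability bounded below. In Section \ref{Suff} we verify this assumption near the laws in question. This is the main part of the paper. Section \ref{Nec} constructs perturbations which destroy the CLT near every other law, and Section \ref{Appl} contains examples.

Our approach in Section \ref{Suff} is the following. A perturbation of size $\ve$ is felt only over times which blow up as $\ve\to0$, and there may be many such time scales. Instead of identifying them we pass to limits of normalized products. If the assumption fails, these limits transport a deterministic finite family of subspaces. Primitivity forces the algebra preserving this family to be simple. We then find a second transported family which makes the algebra strictly smaller, and this cannot go on forever.

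Several of the tools are borrowed. The comparison of $S_n$ with a sum of independent block norms appears in \cite{GKM}. Lemma \ref{JN} is a variant of the John--Nirenberg inequality in Str\"omberg's form \cite{St}. The use of extremal finite families of subspaces goes back to Furstenberg \cite{Fu}, and Lemma \ref{Alg} combines King's semistability \cite{Ki} with Clifford's argument \cite{Cl}. The last step of Section \ref{Suff} is the overspill argument of nonstandard analysis.

\section{Preliminaries and main results}\label{Sec2}
\subsection{The setup and standing assumptions}
Let $V=\bbR^d$, $d\ge2$, with the Euclidean norm, and put $N(g)=\max(\|g\|,\|g^{-1}\|)$. Let $\mu$ be a probability measure on $\GL(V)$ with compact support $\cS$. We fix a number $M>\max_{\cS}N$. Throughout, $(h_t)$ is an iid sequence with law $\mu$ and $H_t=h_t\cdots h_1$. Given independent matrices $(g_t)$ and a unit vector $x_0$, we write
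$$
G_{i,j}=g_j\cdots g_{i+1},\qquad S_n=\ln\|G_{0,n}x_0\|,\qquad \sigma_n^2=\mathrm{Var}(S_n).
$$

\begin{definition}
An \emph{$\ve$-perturbation} of $\mu$ is a sequence of independent matrices $(g_t)$ such that $N(g_t)\le M$ almost surely, and each $g_t$ can be coupled with $h_1$ so that $\bbE\|g_t-h_1\|\le\ve$.

The law $\mu$ is \emph{robust at $x_0$} if there is $\ve>0$ such that $(S_n-\bbE S_n)/\sigma_n$ converges to the standard normal law for every $\ve$-perturbation with $\sigma_n\to\infty$.
\end{definition}

Let $\Gamma$ be the group generated by $\cS$, and set
$$
\Gamma_0=\Big\{\gamma_1^{e_1}\cdots\gamma_q^{e_q}:\ \gamma_i\in\cS,\ e_i=\pm1,\ \sum e_i=0\Big\}.
$$
This is the smallest normal subgroup of $\Gamma$ containing $\cS^{-1}\cS$. It equals $\Gamma$ if the identity lies in $\cS$. For a $\Gamma$-invariant subspace or quotient $U$, let $\|g\|_U$ be the norm of the induced map, and let $\lambda(U)=\lim t^{-1}\bbE\ln\|H_t\|_U$ be the top Lyapunov exponent. We put $\lambda(0)=-\infty$.

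A group acts \emph{primitively} on a space if it acts irreducibly and the space is not a direct sum of two or more nonzero subspaces which the group permutes.

\begin{assumption}[Primitivity]\label{AssP}\
\begin{itemize}
\item[(P1)] There is a nonzero $\Gamma$-invariant subspace $W$ which is contained in every nonzero $\Gamma$-invariant subspace, and $\lambda(V/W)<\lambda(W)$.
\item[(P2)] The group $\Gamma_0$ acts primitively on $W$.
\end{itemize}
\end{assumption}
If $\Gamma$ is irreducible, then (P1) holds with $W=V$.

\subsection{Characterization of robustness}
Let $\Phi$ be the standard normal distribution function. For a random variable $Z$ with standard deviation $\sigma(Z)>0$, put
$$
\mathrm{BE}(Z)=\sup_{u\in\bbR}|\bbP(Z-\bbE Z\le u\sigma(Z))-\Phi(u)|.
$$

\begin{theorem}\label{Main}
For a compactly supported law $\mu$ on $\GL(d,\bbR)$ the following conditions are equivalent.
\begin{itemize}
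\item[(1)] $\mu$ is robust at some unit vector.
\item[(2)] Assumption \ref{AssP} holds.
\item[(3)] There are $\ve,C>0$ such that for every $\ve$-perturbation, all $i\le j$, all unit vectors $x$ and all $u\ge0$,
\begin{equation}\label{Tail}
\bbP\big(\|G_{i,j}x\|\le e^{-u}\|G_{i,j}\|\big)\le Ce^{-u/C}.
\end{equation}
\item[(4)] There are $\ve,C>0$ such that for every $\ve$-perturbation, every $n$ and every unit vector $x_0$, both $Z=S_n$ and $Z=\ln\|G_{0,n}\|$ satisfy
\begin{equation}\label{Rate}
\mathrm{BE}(Z)\le C\sigma(Z)^{-1/3}\quad\text{whenever }\sigma(Z)>0.
\end{equation}
\end{itemize}
\end{theorem}
In particular, robustness depends neither on $x_0$ nor on $M$, and we simply say that $\mu$ is robust.

\begin{remark}
Let $\lambda_1\ge\lambda_2$ be the first two Lyapunov exponents of $\mu$. Under (P1), Lemma \ref{FK} below shows that the contraction assumption of \cite{H1} holds for $\mu$ exactly when $\lambda_1>\lambda_2$. In that case \cite{H1} gives the optimal rate $\sigma_n^{-1}$, which is better than \eqref{Rate}. What is new is the CLT and the bound \eqref{Tail} when $\lambda_1=\lambda_2$, and the necessity of Assumption \ref{AssP} in all cases. We do not prove the optimal rate when $\lambda_1=\lambda_2$.
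\end{remark}

\subsection{An abstract result without contraction}
For a nonzero matrix $a$ put $\hat a=a/\|a\|$. For a probability measure $\nu$ on the compact set of matrices of norm one, define
$$
\kappa(\nu)=\min_{\|x\|=\|y\|=1}\int\|ax\|\,\|ay\|\,d\nu(a).
$$
This is a weakly continuous function of $\nu$.

\begin{theorem}\label{AbsThm}
Let $g_1,\dots,g_n$ be independent matrices with $N(g_t)\le M$. Suppose that for some $c>0$,
\begin{equation}\label{Comp}
\kappa\big(\mathrm{Law}(\hat G_{i,j})\big)\ge c\quad\text{for all }i\le j.
\end{equation}
Then \eqref{Tail} and \eqref{Rate} hold, with $C$ depending only on $c,M,d$.
\end{theorem}

\begin{proposition}\label{Key}
Under Assumption \ref{AssP} there are $\ve,c>0$ such that every $\ve$-perturbation satisfies \eqref{Comp}.
\end{proposition}

These two results give (2)$\Rightarrow$(3) in Theorem \ref{Main}. Since \eqref{Tail} implies \eqref{Comp}, Theorem \ref{AbsThm} also gives (3)$\Rightarrow$(4). The implication (4)$\Rightarrow$(1) is clear, and (1)$\Rightarrow$(2) is proved in Section \ref{Nec}.

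\section{Proof of the abstract result}\label{Abs}
\begin{lemma}\label{JN}
Let $(D_t)_{0\le t\le n}$ be adapted to a filtration $(\cG_t)$. Suppose that $|D_{t+1}-D_t|\le K$ and $\bbP(|D_n-D_t|\le K\,|\,\cG_t)\ge c>0$ almost surely, for all $t$. Then $\bbP(|D_n-D_0|\ge uK)\le Ce^{-u/C}$ for all $u\ge0$, where $C$ depends only on $c$.
\end{lemma}
\begin{proof}
Let $\tau$ be a stopping time, and let $\tau_l$ be the first $t\ge\tau$ with $D_t-D_\tau\ge4lK$. On $\{\tau_l\le n\}$, with conditional probability at least $c$ given $\cG_{\tau_l}$, we have
$$
D_n-D_\tau\in[(4l-1)K,(4l+2)K].
$$
These intervals are disjoint, so $\sum_{l\ge1}\bbP(\tau_l\le n\,|\,\cG_\tau)\le1/c$. The terms decrease, and hence $\bbP(\tau_q\le n\,|\,\cG_\tau)\le1/2$ for $q=\lceil2/c\rceil$. Restarting at $\tau_q$ repeatedly, we get
$$
\bbP\big(\max_t(D_t-D_0)\ge l(4q+1)K\big)\le2^{-l}.
$$
The same argument applies to $-D$.
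\end{proof}

\begin{proof}[Proof of Theorem \ref{AbsThm}]
All constants depend only on $c,M,d$. By \eqref{Comp}, for any unit vectors $x,y$, with probability at least $c/2$ both $\|\hat G_{t,j}x\|$ and $\|\hat G_{t,j}y\|$ lie in $[c/2,1]$. By independence, Lemma \ref{JN} applies to
$$
D_t=\ln\|G_{i,t}y\|-\ln\|G_{i,t}x\|,\qquad i\le t\le j.
$$
Letting $y$ run over an orthonormal basis gives \eqref{Tail}.

Put $L_{i,j}=\ln\|G_{i,j}\|$ and $s_{i,j}=\sigma(L_{i,j})$. Take $i=t_0\le\dots\le t_q=j$ and let $T=\sum_pL_{t_{p-1},t_p}$. Then $T-\ln\|G_{i,j}x\|$ is a sum of $q$ nonnegative terms. By \eqref{Tail}, each term has a uniformly bounded exponential moment given the preceding blocks. Also $\ln\|G_{i,j}x\|\le L_{i,j}\le T$. Hence there is $\beta>0$ such that, for $Z=\ln\|G_{i,j}x\|$ and for $Z=L_{i,j}$,
\begin{equation}\label{Block}
Z\le T,\qquad \bbE e^{\beta(T-Z)}\le C^q,\qquad \Big|\sigma(Z)-\Big(\sum_ps_{t_{p-1},t_p}^2\Big)^{1/2}\Big|\le Cq.
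\end{equation}
In particular, $s_{t,j}\le s_{i,j}+C$ for $i\le t\le j$.

We next bound third moments. Apply \eqref{Tail} to the image of a vector most stretched by $G_{i,t}$. This shows that $L_{i,t}+L_{t,j}-L_{i,j}$ has bounded conditional second moment given $g_{i+1},\dots,g_t$. Therefore the martingale $D_t=\bbE[L_{i,j}\,|\,g_{i+1},\dots,g_t]$ equals $L_{i,t}+\bbE L_{t,j}+O(1)$, and so it has bounded increments. Moreover, the conditional standard deviation of $D_j-D_t$ is at most $s_{t,j}+C\le s_{i,j}+C'$. Chebyshev's inequality and Lemma \ref{JN} give
\begin{equation}\label{Third}
\|L_{i,j}-\bbE L_{i,j}\|_{L^3}\le C(1+s_{i,j}).
\end{equation}

Now let $Z$ be $S_n$ or $L_{0,n}$. We may assume that $\sigma=\sigma(Z)$ is large. Put $t_0=0$, and let $t_p$ be the first $t>t_{p-1}$ with $s_{t_{p-1},t}\ge\sigma^{2/3}$, or $n$ if there is no such $t\le n$. Every block has standard deviation at most $\sigma^{2/3}+\ln M$. There are at most $q_0=\lceil4\sigma^{2/3}\rceil$ blocks. Otherwise we could merge all blocks after the $q_0$-th, and \eqref{Block} would give $2\sigma\le\sigma+C(q_0+1)$, which is false for large $\sigma$.

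By \eqref{Block}, $\sigma(T)=\sigma+O(\sigma^{2/3})$ and $\bbE T-\bbE Z=O(\sigma^{2/3})$. Also $0\le T-Z\le C\sigma^{2/3}$ outside an event of probability at most $\exp(-\sigma^{2/3})$. The summands of $T$ are independent, so \eqref{Third} and the classical Berry--Esseen theorem give $\mathrm{BE}(T)\le Cq_0\sigma^2/\sigma^3\le C'\sigma^{-1/3}$. Combining these estimates proves \eqref{Rate}.
\end{proof}

\section{Small perturbations of primitive laws}\label{Suff}
In this section we prove Proposition \ref{Key}. Let $P_U$ denote the orthogonal projection onto a subspace $U$. For a matrix $a$, define $a^*\in\End(W^*)$ by $a^*f=f\circ P_Wa|_W$. For matrices preserving $W$ we have $(ba)^*=a^*b^*$.

\subsection{The unperturbed product}
The first lemma is contained in the work of Furstenberg and Kifer \cite{FKi}. It holds for any compactly supported law, and we recall the argument.

\begin{lemma}\label{FK}
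If $\lambda(U)=\lambda(V)$ for every nonzero $\Gamma$-invariant subspace $U$, then $t^{-1}\ln\|H_tx\|\to\lambda(V)$ in $L^1$, uniformly over unit vectors $x$.
\end{lemma}
\begin{proof}
Since $t^{-1}\ln\|H_t\|\to\lambda(V)$ in $L^1$, it is enough to bound expectations from below. Suppose that $t^{-1}\bbE\ln\|H_tx_t\|\le\lambda(V)-\delta$ along a subsequence. Ces\`aro averaging gives a stationary measure on projective space, and then an ergodic one, for which the mean of $\ln(\|h_1x\|/\|x\|)$ is at most $\lambda(V)-\delta$. By the ergodic theorem, some $x\ne0$ satisfies $\limsup t^{-1}\ln\|H_tx\|\le\lambda(V)-\delta$ almost surely. The vectors with this property form an invariant subspace with exponent at most $\lambda(V)-\delta$, a contradiction.
\end{proof}

If $\Gamma$ is irreducible on $W$, the lemma applies to the dual action and gives
\begin{equation}\label{Dual}
t^{-1}\bbE\ln\|H_t^*f\|\to\lambda(W)\quad\text{uniformly over unit vectors }f\in W^*.
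\end{equation}

From now until the end of the section, Assumption \ref{AssP} is in force. Recall from \cite{FKi} that $\lambda(V)=\max(\lambda(W),\lambda(V/W))$. Thus Lemma \ref{FK} applies to $V$. Since $\dist(H_tx,W)\le\|H_t\|_{V/W}$ for unit vectors $x$, we get
\begin{equation}\label{Attr}
\eta_t:=\sup_{\|x\|=1}\bbE\Big[\frac{\dist(H_tx,W)}{\|H_tx\|}\Big]\longrightarrow0.
\end{equation}
For a matrix $b$ with $b|_W\ne0$, put $R(b)=\|b|_{W^\perp}\|/\|b|_W\|$.

\begin{lemma}\label{Drift}
There are $t_0\ge1$, $\alpha,\rho\in(0,1)$ and $C_0\ge M^{2t_0}$ such that for all such $b$ and all $q\ge0$,
$$
\bbE[R(bH_{qt_0})^\alpha]\le C_0+\rho^qR(b)^\alpha.
$$
\end{lemma}
\begin{proof}
We may assume that $W\ne V$. Choose a unit vector $v$ for which $f=\langle v,b\,\cdot\rangle/\|b|_W\|$ has norm one in $W^*$. For $g\in\Gamma$ we have
$$
\|bg|_W\|\ge\|b|_W\|\,\|g^*f\|,\qquad\|bg|_{W^\perp}\|\le\|b|_W\|\,\|g\|+\|b|_{W^\perp}\|\,\|g\|_{V/W}.
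$$
Hence $R(bH_t)\le M^{2t}+R(b)X_t$, where $X_t=\|H_t\|_{V/W}/\|H_t^*f\|$. By \eqref{Dual} and (P1), there is $t_0$ with $\bbE\ln X_{t_0}\le-1$ for all $f$. As $|\ln X_{t_0}|\le2t_0\ln M$, we get $\bbE X_{t_0}^\alpha\le\rho<1$ for small $\alpha$. Now iterate, with $C_0=M^{2t_0}/(1-\rho)$.
\end{proof}

\subsection{Configurations of subspaces}
By (P2), the group $\Lambda=\{\gamma^*:\gamma\in\Gamma_0\}$ acts primitively on $W^*$. A \emph{configuration} is a tuple $\cF=(F_1,\dots,F_p)$, $p\ge0$, of subspaces of $W^*$ which each element of $\Lambda$ maps onto a rearrangement of itself. Its \emph{type} is the list $(\dim F_l)$, and $|\cF|=\sum\dim F_l$. The configurations of a given type form a compact set. Rearrangements and concatenations of configurations are configurations. Put
$$
\Hom(\cF,\cF')=\{T\in\End(W^*):TF_l\subset F_l'\text{ for all }l\},\qquad\cA(\cF)=\Hom(\cF,\cF).
$$

\begin{lemma}\label{Alg}
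Let $\cF$ be a configuration.
\begin{itemize}
\item[(i)] The only subspaces invariant under both $\cA(\cF)$ and its commutant are $0$ and $W^*$.
\item[(ii)] Let $\cF'$ be a configuration of the same length with $|\cF'|=|\cF|$. If $\Hom(\cF,\cF')\ne0$, then $T\cF=\cF'$ for some invertible $T$.
\item[(iii)] Let $\cM\subset\End(W^*)$ be a linear space whose images span $W^*$, and let $\cM F_l$ be the span of the images of $F_l$. Then $\sum_l\dim\cM F_l\ge|\cF|$. If equality holds, there is an invertible $T$ with $\cM F_l=TF_l$ for all $l$.
\end{itemize}
\end{lemma}
\begin{proof}
Consider finite dimensional spaces $X$ with $p$ marked subspaces $X_l$, and linear maps respecting the marks. With $\beta=|\cF|/\dim W$, define
$$
\chi(K)=\sum_l\dim(K\cap X_l)-\beta\dim K
$$
for subspaces $K\subset X$. Call $X$ semistable if $\chi(K)\le\chi(X)=0$ for all $K$. For any linear map $T$ on a semistable $X$,
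\begin{equation}\label{Slope}
\sum_l\dim TX_l-\beta\dim TX=-\chi(\ker T)\ge0.
\end{equation}
If $T$ is a morphism into a semistable $X'$, the left side is at most $\chi(TX)\le0$. Thus $\chi(\ker T)=\chi(TX)=0$ and $TX_l=TX\cap X_l'$. It follows, as in \cite{Ki}, that the semistable objects form an abelian category. Its direct sums, kernels and quotients are the obvious ones, and the subobjects of $X$ are the subspaces with $\chi=0$.

Take $X=(W^*,\cF)$. We have $\chi(K+K')+\chi(K\cap K')\ge\chi(K)+\chi(K')$, so there is a largest subspace maximizing $\chi$. As $\chi$ is $\Lambda$-invariant, this subspace is $0$ or $W^*$. Hence $X$ is semistable.

Each $T\in\Lambda$ only relabels the marks, so it maps simple subobjects to simple subobjects. If $\phi$ is an isomorphism between two of them, then $T\phi T^{-1}$ is an isomorphism between their images. By irreducibility, $X$ is the sum of its simple subobjects. Its isotypic components are permuted by $\Lambda$, so by primitivity there is only one. Thus $X$ is a direct sum of copies of one simple object.

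By Schur's lemma, $\cA(\cF)$ is a matrix algebra over a division algebra. So $W^*$ is a direct sum of isomorphic simple $\cA(\cF)$-modules, and the commutant can map any simple submodule onto any other. This proves (i).

In (ii), both objects are semistable for the same $\beta$, and each is a direct sum of copies of one simple object. A nonzero morphism shows that the two simple objects are isomorphic. The multiplicities agree by dimension.

For (iii), a basis of $\cM$ defines a surjection $X^q\to W^*$ which maps the $l$-th mark onto $\cM F_l$. The inequality is \eqref{Slope}. In the case of equality the kernel is a subobject of $X^q$. The quotient is then a direct sum of copies of the same simple object, so it is isomorphic to $X$ by dimension.
\end{proof}

\subsection{Limit laws}
Suppose that Proposition \ref{Key} is false. Then for every $m$ there is a $1/m$-perturbation such that $\kappa(\nu^m_{s,t})\le1/m$ for some $s\le t$. Here $\nu^m_{s,t}$ denotes the law of $\hat G_{s,t}$ for the $m$-th sequence.

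Fix a free ultrafilter on $\mathbb N$. Limits in $m$ are taken along it, and statements about $m$ are meant to hold on one of its members. A \emph{time} is a sequence $j=(j_m)$ of nonnegative integers. Times are totally ordered, and for $i\le j$ the difference $j-i$ is either an integer or infinite. Set
$$
\nu_{i,j}=\lim_m\nu^m_{i_m,j_m}.
$$
A \emph{window} $[k,n]$ is the set of times between two times $k\le n$. For a continuous function $\varphi$ of laws, choosing a minimizer for each $m$ shows that
\begin{equation}\label{Min}
\min_{k\le i\le j\le n}\varphi(\nu_{i,j})=\lim_m\ \min_{k_m\le s\le t\le n_m}\varphi(\nu^m_{s,t}),
\end{equation}
and that the minimum on the left is attained. The same holds with one endpoint fixed.

Call a window \emph{good} if $\kappa(\nu_{i,j})>0$ for all $i\le j$ in it, and \emph{bad} otherwise. By our supposition there is a bad window.

\begin{lemma}\label{Lim}
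Let $i\le j\le n$ be times.
\begin{itemize}
\item[(a)] Let $t$ be an integer with $i+t\le j$. Then $\nu_{i,j}$ is the law of $\widehat{bH_t}$ with $b\sim\nu_{i+t,j}$, and also the law of $\widehat{H_tb}$ with $b\sim\nu_{i,j-t}$. In both cases $b$ is independent of $H_t$.
\item[(b)] If $a\in\supp\nu_{i,j}$, $b\in\supp\nu_{j,n}$ and $ba\ne0$, then $\widehat{ba}\in\supp\nu_{i,n}$.
\item[(c)] Every $a\in\supp\nu_{i,j}$ satisfies $aW\subset W$.
\item[(d)] If $[i,j]$ is good, then so is $[i,j+1]$.
\item[(e)] For a good window there is $C$ such that $\nu_{i,j}(\|ax\|<e^{-u})\le Ce^{-u/C}$ for all $i\le j$ in it, all unit vectors $x$ and all $u\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
Any $t$ consecutive factors of the $m$-th sequence converge in law to $(h_1,\dots,h_t)$ and stay in a compact subset of $\GL(V)$. This gives (a).

For (b), small neighborhoods of $a$ and $b$ have probabilities bounded below as $m\to\infty$. By independence, so does every neighborhood of $\widehat{ba}$.

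Part (c) is clear if $j-i$ is finite. Otherwise (a) and \eqref{Attr} give $\int\dist(ax,W)\,d\nu_{i,j}\le\eta_t$ for every $t$ and every unit vector $x$. So in that case $aV\subset W$.

Part (d) holds because one more factor on the left decreases $\kappa$ by a factor of at most $M^4$. Part (e) follows from \eqref{Min} and Theorem \ref{AbsThm}.
\end{proof}

\begin{lemma}\label{NonZero}
There is a bad window in which every $\nu_{i,j}$ gives positive mass to the set $\{a:a|_W\ne0\}$.
\end{lemma}
\begin{proof}
Put $\varphi(\nu)=\int\|a|_W\|\,d\nu$. We first bound $\varphi(\nu_{i,j})$ from below when $[i,j]$ is good. Write $a=\widehat{bH_{qt_0}}$ with $b\sim\nu_{i+qt_0,j}$. We can choose $q$ so that $\rho^qR(b)^\alpha\le C_0$ with probability at least $3/4$. If $j-i$ is infinite, take $q$ large and use Lemma \ref{Lim}(e). If it is finite, take $q=\lfloor(j-i)/t_0\rfloor$, so that $R(b)\le M^{2t_0}$.

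By Lemma \ref{Drift} and Markov's inequality, $R(a)^\alpha\le8C_0$ with probability at least $1/2$. Since $\|a|_W\|\ge1/(1+R(a))$, we get $\varphi(\nu_{i,j})\ge2\theta$ for a constant $\theta\in(0,1)$ which does not depend on the window.

Now take a bad window. If it does not have the required property, then $\varphi(\nu^m_{s,t})\le\theta$ for some $s<t$. For each $m$ choose such an interval $[s,t]$ of least length. These intervals define a window, which is bad by the preceding bound. On their proper subintervals $\varphi>\theta$, and $\varphi(\nu^m_{s,t})\ge M^{-2}\varphi(\nu^m_{s,t-1})>M^{-2}\theta$. So $\varphi(\nu_{i,j})\ge M^{-2}\theta$ throughout the new window.
\end{proof}

From now on all times lie in the window given by Lemma \ref{NonZero}. Thus every $\nu_{i,j}$ has a point $a$ in its support with $a^*\ne0$.

\subsection{The subspaces which carry a limit law}
Let $Y$ be a finite union of subspaces of $W^*$. Its \emph{components} are its maximal subspaces. List the numbers of components of dimension $\dim W,\dots,1$, and order such lists lexicographically. This is a well-ordering, and the list strictly increases under strict inclusion. In particular, every subset of $W^*$ lies in a smallest finite union of subspaces.

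Fix a time $n$. For $j\le n$, let $Y_j$ be the smallest finite union of subspaces containing $b^*W^*$ for all $b\in\supp\nu_{j,n}$. Let $r_j\ge1$ be the largest dimension of a component. Let $\cF_j$ be the tuple of components of that dimension, and let $p_j$ be their number. Note that $Y_j=W^*$ if $n-j$ is finite.

\begin{lemma}\label{Inv}
Each $\cF_j$ is a configuration.
\end{lemma}
\begin{proof}
Let $\Gamma'$ be the Zariski closure in $\GL(V)$ of the group generated by all $g^{-1}g'$ with $g,g'\in\cS^t$, $t\ge1$. For $\gamma\in\cS$ we have $\gamma^{-1}\Gamma'\gamma\subset\Gamma'$. The decreasing chain $\gamma^{-q}\Gamma'\gamma^q$ stabilizes, so equality holds. Thus $\Gamma$ normalizes $\Gamma'$, and $\Gamma'\supset\Gamma_0$.

We may assume that $n-j$ is infinite. By Lemma \ref{Lim}(a), $Y_j$ is the smallest finite union of subspaces containing $g^*Y_{j+t}$ for all $g\in\cS^t$. The same holds with $j$ replaced by $j+1,j+2,\dots$. Hence the list of $Y_{j+t}$ is non-increasing in $t$, and so it is constant for $t\ge t_1$, say. Put $Y=Y_{j+t_1}$. Then $g^*Y_{j+t_1+t}=Y$ for all $t$ and all $g\in\cS^t$.

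It follows that $Y$ is preserved by $(g^{-1}g')^*$ for all $g,g'\in\cS^t$. This condition is Zariski closed, so $Y$ is $\Lambda$-invariant. Consequently $g^*Y$ is the same set for all $g\in\cS^{t_1}$, and this set is $Y_j$. It is $\Lambda$-invariant because $\Gamma_0$ is normal in $\Gamma$.
\end{proof}

For two configurations of the same length define
$$
\Delta(\nu;\cF,\cF')=\int\min_\pi\sum_l\big\|(I-P_{F'_{\pi(l)}})a^*P_{F_l}\big\|\,d\nu(a),
$$
where $\pi$ runs over permutations. This function is jointly continuous and is unchanged by rearrangements. It vanishes if and only if, for every $a\in\supp\nu$, the map $a^*$ sends $\cF$ into a rearrangement of $\cF'$.

\begin{lemma}\label{Mono}
If $i\le j\le n$ and $[i,j]$ is good, then $(r_i,p_i)\ge(r_j,p_j)$ lexicographically. In the case of equality, $\Delta(\nu_{i,j};\cF_j,\cF_i)=0$.
\end{lemma}
\begin{proof}
Let $a\in\supp\nu_{i,j}$. By Lemma \ref{Lim}(b),(c), the finite union $(a^*)^{-1}Y_i$ contains $b^*W^*$ for all $b\in\supp\nu_{j,n}$. So it contains $Y_j$, and $a^*$ maps each member of $\cF_j$ into a component of $Y_i$.

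For a map $\pi$ from $\cF_j$ to the set of components of $Y_i$, put
$$
\cM_\pi=\{T\in\End(W^*):TF\subset\pi(F)\text{ for all }F\in\cF_j\}.
$$
The finitely many closed sets $\{a:a^*\in\cM_\pi\}$ cover $\supp\nu_{i,j}$. Hence those of positive measure already cover it. Fix such a $\pi$. The images of $\cM_\pi$ span $W^*$. Otherwise some nonzero $x\in W$ would satisfy $ax=0$ with positive probability, contrary to Lemma \ref{Lim}(e). By Lemma \ref{Alg}(iii),
$$
p_jr_j\le\sum_{F\in\cF_j}\dim\cM_\pi F\le\sum_{F\in\cF_j}\dim\pi(F)\le p_jr_i.
$$
Thus $r_i\ge r_j$. If $r_i=r_j$, then equality holds throughout, and $\pi(F)=TF$ for an invertible $T$. So $\pi$ is an injection of $\cF_j$ into $\cF_i$, and $p_i\ge p_j$. If also $p_i=p_j$, every such $\pi$ is a bijection onto $\cF_i$, which proves the last assertion.
\end{proof}

\begin{lemma}\label{Proper}
If $\kappa(\nu_{i,n})=0$, then $r_j<\dim W$ for some $j\in[i,n]$.
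\end{lemma}
\begin{proof}
Choose unit vectors $x,y$ with $\|ax\|\|ay\|=0$ for $\nu_{i,n}$-almost every $a$. Then $n-i$ is infinite. By Lemma \ref{Lim}(a) and \eqref{Attr}, there are $g\in\cS^t$ for which the directions of $gx$ and $gy$ are within $2\eta_t$ of $W$, and $\|bgx\|\|bgy\|=0$ for $\nu_{i+t,n}$-almost every $b$.

Define $\kappa_W$ like $\kappa$, but with $x,y\in W$. We have shown that $\kappa_W(\nu_{i+t,n})\to0$ as $t\to\infty$. The minimum of $\kappa_W(\nu_{j,n})$ over $j\in[i,n]$ is attained, so it vanishes at some $j$. Thus there are nonzero $x',y'\in W$ such that every $b\in\supp\nu_{j,n}$ kills one of them. Then $Y_j$ lies in the union of two hyperplanes.
\end{proof}

\subsection{Proof of Proposition \ref{Key}}
A \emph{track} on a window $[k,n]$ is a family of configurations $\cE^m_t$, $k_m\le t\le n_m$, all of one type, whose limits $\cE_j=\lim_m\cE^m_{j_m}$ satisfy
$$
\Delta(\nu_{i,j};\cE_j,\cE_i)=0\quad\text{for all }i\le j\text{ in }[k,n].
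$$
By Lemma \ref{Alg}(ii), $\dim\cA(\cE_j)$ does not depend on $j$. We call it the \emph{rank} of the track. The empty configuration defines a track on every window. Restrictions and concatenations of tracks are tracks.

Among all tracks on bad windows, choose a track $\cE$ of least rank. We will construct one of smaller rank, which is the desired contradiction.

\smallskip
\emph{Step 1: the choice of a window.} The window of $\cE$ contains times $i_0\le n$ with $\kappa(\nu_{i_0,n})=0$. Define $Y_j$ and $\cF_j$ with this $n$. Choose $k\in[i_0,n]$ for which $(r_k,p_k)$ is lexicographically least. By Lemma \ref{Proper}, $r_k<\dim W=r_n$. So $[k,n]$ is bad, by Lemma \ref{Mono}. That lemma and the minimality of $(r_k,p_k)$ also show the following. If $j\le n$ and $[k,j]$ is good, then all $\cF_i$, $i\in[k,j]$, have the same type, and
\begin{equation}\label{Pers}
\Delta(\nu_{i,i'};\cF_{i'},\cF_i)=0\quad\text{for }k\le i\le i'\le j.
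\end{equation}

\smallskip
\emph{Step 2: the algebra shrinks.} Put $\cA=\cA(\cE_k)$, and let $b\in\supp\nu_{k,n}$ satisfy $b^*\ne0$. Then $b^*$ maps $\cE_n$ into a rearrangement of $\cE_k$. By Lemma \ref{Alg}(ii), $b^*T^{-1}\in\cA$ for some invertible $T$. Hence $b^*W^*$ is invariant under the commutant of $\cA$.

By the minimality of $Y_k$, each of its components is the sum of the spaces $b^*W^*$ which it contains. So the members of $\cF_k$ are invariant under the commutant of $\cA$. They are nonzero and proper, and therefore by Lemma \ref{Alg}(i) they are not $\cA$-invariant. Thus
\begin{equation}\label{Less}
\dim\big(\cA(\cE_k)\cap\cA(\cF_k)\big)<\dim\cA(\cE_k).
\end{equation}

\smallskip
\emph{Step 3: approximating $\cF_j$.} For $k_m\le t\le n_m$, let $\tilde\cF^m_t$ minimize $\Delta(\nu^m_{k_m,t};\,\cdot\,,\cF_k)$ among configurations of the type of $\cF_k$. Put $\tilde\cF_j=\lim_m\tilde\cF^m_{j_m}$. We claim that $\tilde\cF_j$ is a rearrangement of $\cF_j$ whenever $[k,j]$ is good.

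Indeed, \eqref{Pers} and continuity give $\Delta(\nu_{k,j};\tilde\cF_j,\cF_k)=0$. Take $a\in\supp\nu_{k,j}$ with $a^*\ne0$. Then $a^*$ maps the concatenation $(\cF_j,\tilde\cF_j)$ into $(\cF',\cF'')$, where $\cF'$ and $\cF''$ are rearrangements of $\cF_k$. By Lemma \ref{Alg}(ii), a single invertible map sends $\cF_j$ onto $\cF'$ and $\tilde\cF_j$ onto $\cF''$. This proves the claim.

\smallskip
\emph{Step 4: reaching a bad window.} For $k_m\le t\le n_m$ put
$$
\kappa_m(t)=\min_{k_m\le s\le s'\le t}\kappa(\nu^m_{s,s'}),\qquad
\Delta_m(t)=\max_{k_m\le s\le s'\le t}\Delta(\nu^m_{s,s'};\tilde\cF^m_{s'},\tilde\cF^m_s).
$$
If $[k,j]$ is good, then $\lim\kappa_m(j_m)>0$ by \eqref{Min}. Also $\lim\Delta_m(j_m)=0$, by choosing maximizers and using Step 3 and \eqref{Pers}.

We have $\Delta_m(k_m)=0$ and $\kappa_m(k_m)=1$. Let $\ell_m$ be the largest $t\le n_m$ with $\Delta_m(t)\le\kappa_m(t)$. Suppose that $[k,\ell]$ were good. Then $\ell<n$, and $[k,\ell+1]$ would be good by Lemma \ref{Lim}(d). This would give $\Delta_m(\ell_m+1)<\kappa_m(\ell_m+1)$, contrary to the choice of $\ell_m$.

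Hence $[k,\ell]$ is bad, and so $\Delta_m(\ell_m)\le\kappa_m(\ell_m)\to0$. Therefore $\tilde\cF$ is a track on the bad window $[k,\ell]$. By Step 3, $\tilde\cF_k$ is a rearrangement of $\cF_k$. By \eqref{Less}, the concatenation of $\cE$ and $\tilde\cF$ on $[k,\ell]$ has smaller rank than $\cE$. This contradiction proves Proposition \ref{Key}. \qed

\section{Perturbations which destroy the CLT}\label{Nec}
In this section we prove that (1) implies (2) in Theorem \ref{Main}. Suppose that $\mu$ is robust at $x_0$, with some $\ve\in(0,1)$. Let $(\xi_t)$ be iid fair signs, independent of everything else, and put $\Xi_n=\xi_1+\dots+\xi_n$.

\subsection{A consequence of robustness}
\begin{lemma}\label{Test}
Let $g_t=e^{\delta\xi_t}g_t'$ be an $\ve$-perturbation, where $\delta>0$ and $(g_t')$ is independent of $(\xi_t)$. Let $x$ be a unit vector in a subspace $U$, and put
$$
L_n=\ln\|G_{0,n}|_U\|,\qquad e_n=\bbE\big[L_n-\ln\|G_{0,n}x\|\big].
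$$
Then $e_n=o(n)$. If $(L_n-c_n)/\sqrt n$ is tight for some constants $c_n$, then $e_n=o(\sqrt n)$.
\end{lemma}
\begin{proof}
Put $q=\ve/(2M)$, and let $y$ be uniform on the unit sphere of $U$. We place one more independent matrix $g_0$ at the beginning of the sequence. With probability $1-q$ it is sampled from $\mu$. With probability $q$ it is an orthogonal matrix sending $x_0$ to a vector $z$. We consider three choices: $z=x$; $z=y$; and $z$ equal to $x$ or $y$ with equal probabilities.

Each choice gives an $\ve$-perturbation. Let $Z_n^1,Z_n^2,Z_n^3$ be the corresponding variables $\ln\|G_{0,n}g_0x_0\|$, with means $m_i$ and standard deviations $s_i$. We have $s_i^2\ge\delta^2n$, so all three obey the CLT. The third law is the average of the first two, and
$$
s_3^2=\tfrac12(s_1^2+s_2^2)+\tfrac14(m_2-m_1)^2.
$$
Thus any subsequential limit $(a,u,v)$ of $(m_2-m_3,s_1,s_2)/s_3$ is finite and satisfies
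$$
\mathcal N(0,1)=\tfrac12\mathcal N(-a,u^2)+\tfrac12\mathcal N(a,v^2).
$$
Distinct functions of the form $e^{at+bt^2}$ are linearly independent. Taking Laplace transforms gives $a=0$ and $u=v=1$. Hence $m_2-m_1=o(s_2)$.

We have $L_n+\ln|\langle y,w\rangle|\le\ln\|G_{0,n}y\|\le L_n$ for a unit vector $w\in U$ which depends only on $G_{0,n}$. So $L_n-\ln\|G_{0,n}y\|$ is bounded in $L^1$, and $m_2-m_1=qe_n+O(1)$. Since $s_2=O(n)$, the first assertion follows.

In the tight case, $Z^2_n$ lies in an interval of length $O(\sqrt n)$ with probability at least $q/2$. As it obeys the CLT, this forces $s_2=O(\sqrt n)$.
\end{proof}

\subsection{Moving subspaces}
Fix $\gamma\in\cS$. Let $K$ be a nonzero $\Gamma_0$-invariant subspace and put $K_t=\gamma^tK$. For $h\in\cS$ we have $\gamma^{-t}h\gamma^{t-1}\in\Gamma_0$, and so $hK_{t-1}=K_t$. Let $D_t$ act as $e^{-\delta}$ on $K_t$ and as the identity on $K_t^\perp$. For small $\delta>0$, the sequence $g_t=e^{\delta\xi_t}D_th_t$ is an $\ve$-perturbation. For $x\in K$, and for linear forms $f$ vanishing on $K_n$,
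\begin{equation}\label{Move}
G_{0,n}x=e^{\delta\Xi_n-\delta n}H_nx,\qquad f\circ G_{0,n}=e^{\delta\Xi_n}f\circ H_n.
\end{equation}

First let $W$ be any minimal nonzero $\Gamma$-invariant subspace, and suppose that $W\ne V$. Take $K=W$, $U=V$ and $x\in W$. By \eqref{Move},
$$
e_n\ge n(\lambda(V/W)-\lambda(W)+\delta)-o(n).
$$
Lemma \ref{Test} gives $\lambda(V/W)<\lambda(W)$. A second minimal invariant subspace $W'$ would embed in $V/W$, so that $\lambda(W')<\lambda(W)$. By symmetry this is impossible. Hence (P1) holds.

Next suppose that $K$ is a proper nonzero $\Gamma_0$-invariant subspace of $W$. Take $U=W$, $x\in K$, and a form $f$ which vanishes on $K_n$ and has norm one on $W$. By \eqref{Move} and \eqref{Dual}, $e_n\ge\delta n-o(n)$. This contradicts Lemma \ref{Test}. So $\Gamma_0$ acts irreducibly on $W$.

\subsection{Moving decompositions}
Finally, suppose that $W=W_1\oplus\dots\oplus W_r$, where $r\ge2$ and the nonzero summands are permuted by $\Gamma_0$. Put $W_{t,l}=\gamma^tW_l$, and let $\Pi_{t,l}\in\End(W)$ be the projections associated with this decomposition. For each $t$ they are permuted under conjugation by $\Gamma_0$.

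These projections are uniformly bounded. Otherwise, dividing by $\max_l\|\Pi_{t,l}\|$ and passing to a subsequence, we obtain limits $Q_l$, not all zero. They are permuted under conjugation by $\Gamma_0$, and $Q_lQ_{l'}=0$ for all $l,l'$. Then $\sum_lQ_lW$ is a nonzero $\Gamma_0$-invariant subspace killed by every $Q_l$, which contradicts irreducibility.

Take further independent fair signs $\xi_{t,l}$. Let $D_t$ act as $e^{\delta\xi_{t,l}}$ on $W_{t,l}$ and as the identity on $W^\perp$. By the bound just proved, $g_t=e^{\delta\xi_t}D_th_t$ is an $\ve$-perturbation for small $\delta$. We have $H_tW_l=W_{t,\pi_t(l)}$, where the permutation $\pi_t$ is determined by $h_1,\dots,h_t$. Therefore
$$
G_{0,n}|_{W_l}=e^{\delta\Xi_n+\delta B_l}H_n|_{W_l},\qquad B_l=\sum_{t=1}^n\xi_{t,\pi_t(l)}.
$$
Given $(h_t)$, the variables $B_1,\dots,B_r$ are independent sums of $n$ independent fair signs.

We use the following theorem of Benoist and Quint \cite[Theorem 4.11]{BQ}. For an iid product with finite second moment whose group has reductive Zariski closure, the logarithm of the norm, centered by $n$ times the top exponent and divided by $\sqrt n$, converges in law. This applies to $H_n|_W$, because $\Gamma$ is irreducible on $W$. With $U=W$ we have
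$$
\big|L_n-\ln\|H_n|_W\|\big|\le\delta|\Xi_n|+\delta\max_l|B_l|+O(1),
$$
so $(L_n-n\lambda(W))/\sqrt n$ is tight.

Choose unit vectors $x_l\in W_l$ and put $X_l=\ln\|G_{0,n}x_l\|\le L_n$. By Lemma \ref{Test},
$$
\bbE|X_1-X_2|\le\bbE[2L_n-X_1-X_2]=o(\sqrt n).
$$
However, given $(h_t)$, the variable $X_1-X_2$ is a constant plus the symmetric variable $\delta(B_1-B_2)$. Hence $\bbE|X_1-X_2|\ge\delta\,\bbE|B_1-B_2|\ge c\delta\sqrt n$ for an absolute constant $c>0$. This contradiction proves (P2), and completes the proof of Theorem \ref{Main}. \qed

\section{Applications}\label{Appl}
Assumption \ref{AssP} is unaffected when each matrix is multiplied by an independent random scalar, bounded away from $0$ and $\infty$. So in each example below we can arrange that the unperturbed variance grows linearly.

\subsection{Small perturbations of non-proximal laws}
\begin{corollary}
Let $\mu$ be compactly supported. If $\Gamma_0$ preserves no finite union of nonzero proper subspaces, then $\mu$ is robust, and its small perturbations satisfy \eqref{Tail} and \eqref{Rate}.
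\end{corollary}
\begin{proof}
The group $\Gamma_0$ acts primitively on $V$, so Assumption \ref{AssP} holds with $W=V$.
\end{proof}
Since $\Gamma_0$ contains the commutator subgroup of $\Gamma$, the corollary applies when $\Gamma$ is Zariski dense in a connected semisimple group acting irreducibly. Examples are $\mathrm{SO}(d)$ for $d\ge3$, and $\mathrm{SL}(m,\mathbb C)\subset\GL(2m,\bbR)$ for $m\ge2$. In both cases $\lambda_1=\lambda_2$, so $\mu$ does not contract on average. The perturbed matrices need not belong to these groups.

\subsection{Rotations of the plane}
Strong irreducibility is not necessary for robustness. Let $\mu$ be uniform on the group of rotations of $\bbR^2$ by multiples of $2\pi/q$. Then $\Gamma_0=\Gamma$, and this group preserves a line or a pair of lines exactly when $q\in\{1,2,4\}$. Hence $\mu$ is robust if and only if $q\notin\{1,2,4\}$.

Nor is strong irreducibility sufficient. Let $h_t=e^{\xi_t}O$, where $O$ is a fixed rotation by an irrational multiple of $\pi$. Then $\Gamma$ is strongly irreducible, and the unperturbed $S_n$ is a simple random walk. But $\Gamma_0$ consists of scalar matrices, so arbitrarily small inhomogeneous perturbations destroy the CLT.

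\end{document}
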